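\documentclass{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm, amssymb, amsmath}
\usepackage{xspace}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Mult}{\mathcal{M}}
\newcommand{\MultSep}{\mathcal{M}^{+}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\zSS}{z^{\mathrm{SS}}}
\newcommand{\zAS}{z^{\mathrm{AS}}}

\newcommand{\axiom}[1]{\texttt{#1}\xspace}
\newcommand{\ADD}{\axiom{Additivity}}
\newcommand{\DUM}{\axiom{Dummy}}
\newcommand{\DUMP}{\axiom{Dummy'}}
\newcommand{\ASI}{\axiom{Affine Scale Invariance}}
\newcommand{\PAI}{\axiom{Positive Affine Invariance}}
\newcommand{\CON}{\axiom{Conditional Nonnegativity}}
\newcommand{\ANON}{\axiom{Anonymity}}

\theoremstyle{definition}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{define}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
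\newtheorem*{remark}{Remark}

\begin{document}

\title{A Short Proof of the Uniqueness of Multilinear Attribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit the theorem of Sun and Sundararajan that five axioms single out one attribution method on sums of multilinear and additively separable functions. First, we prove the theorem by a short argument on single monomials, modeled on Shapley's, which does not need the axiom \CON. Here \ASI covers all invertible affine changes of a variable. Second, we show that this reading is needed: with the positive constants printed in the original axiom, the attributions are determined exactly when no two variables move in opposite directions. Third, we give a short proof of the converse theorem, that the Aumann-Shapley and Shapley-Shubik methods agree only on such sums, for functions which are just once continuously differentiable.
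\end{abstract}

\maketitle

\section{Introduction}

\subsection{The attribution problem}

Suppose that the argument of a \emph{characteristic function} $f: \RR^n \to \RR$ moves from $r$ to $s$. The attribution problem asks how much of the resulting change in $f$ should be charged to each of the $n$ variables. An \emph{attribution method} on a space $\F$ of functions assigns to every $r, s \in \RR^n$ and $f \in \F$ a vector $z(r, s, f) \in \RR^n$, subject to the \emph{completeness} condition
\[
z_1(r, s, f) + \cdots + z_n(r, s, f) = f(s) - f(r).
\]
Sun and Sundararajan~\cite{SunSun} characterized one such method by axioms. Our purpose is to give a simpler proof of their theorem. The following example shows the idea.

\begin{example} \label{ex:revenue}
A seller's revenue is the product $x_1 x_2$ of quantity and price, and these move from $r = (4, 1)$ to $s = (5, 3)$. Expanding about the initial point gives
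\[
x_1 x_2 = 4 + (x_1 - 4) + 4(x_2 - 1) + (x_1 - 4)(x_2 - 1).
\]
The three non-constant terms grow by $1$, $8$, and $2$. The first involves only quantity and the second only price. In units for which both variables move from $0$ to $1$, the third is symmetric in the two, so its growth should be shared equally. The attributions are therefore $2$ and $9$.
\end{example}

\subsection{Axioms} \label{axioms}

We use the following axioms from~\cite{SunSun}, each required for all $r$, $s$, and all functions in $\F$. Here $[r, s]$ is the closed box with opposite vertices $r$ and $s$.

\begin{itemize}
\item \DUM: If $f$ is independent of $x_i$, then $z_i(r, s, f) = 0$.

\item \DUMP: If the restriction of $f$ to $[r, s]$ is independent of $x_i$, then $z_i(r, s, f) = 0$. This implies \DUM.

\item \ADD: We have $z(r, s, f + g) = z(r, s, f) + z(r, s, g)$.

\item \ANON: For each permutation $P$ of the coordinates, $z(Pr, Ps, f \circ P^{-1}) = P z(r, s, f)$.

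\item \CON: If $f$ is non-decreasing in $x_i$ on $[r, s]$, then $z_i(r, s, f) \geq 0$ when $s_i \geq r_i$, and $z_i(r, s, f) \leq 0$ when $s_i \leq r_i$.

\item \ASI: If $T$ replaces one coordinate $x_j$ by $c x_j + d$, where $c \neq 0$ and $d \in \RR$, then
\begin{equation} \label{eq:asi}
z(Tr, Ts, f \circ T^{-1}) = z(r, s, f).
\end{equation}
\end{itemize}

The last axiom needs a comment. It is described in~\cite{SunSun} as invariance under affine transformations, but the accompanying formula is printed with $c, d > 0$. We give that weaker condition its own name.

\begin{itemize}
\item \PAI: Equation (\ref{eq:asi}) holds whenever $c, d > 0$.
\end{itemize}

The proof of Corollary~3.3 in~\cite{SunSun} passes from the pair $(0, \ldots, 0)$, $(1, \ldots, 1)$ to a general pair $r, s$, and this requires $c < 0$ when a variable decreases. Later papers allow negative $c$ (see~\cite{LHR, LR, SN}), and we follow them. We treat both versions of the axiom below.

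\subsection{Two attribution methods}

For $J \subset \{1, \ldots, n\}$, let $u^J$ be the vertex of $[r, s]$ whose $j^\text{th}$ coordinate is $s_j$ for $j \in J$ and $r_j$ otherwise.

\begin{define}
Given an ordering $\pi$ of the variables, set
\[
z^\pi_i(r, s, f) = f(u^{J \cup \{i\}}) - f(u^J), \text{ where $J$ is the set of indices preceding $i$ in $\pi$.}
\]
The \emph{Shapley-Shubik} method $\zSS$ (see~\cite{FM}) is the average of $z^\pi$ over all $n!$ orderings.
\end{define}

\begin{define}
The \emph{Aumann-Shapley} method~\cite{AS} is given on $C^1$ functions by
\[
\zAS_i(r, s, f) = \int_0^1 (s_i - r_i)\, \partial_i f\big(r + t(s - r)\big)\, dt.
\]
\end{define}

\subsection{Statement of results}

Our results concern the following two spaces of functions.

\begin{define}
Let $\Mult$ be the space of \emph{multilinear} functions, meaning polynomials of degree at most one in each variable. Let $\MultSep$ be the space of sums of a multilinear function and an \emph{additively separable} function $f_1(x_1) + \cdots + f_n(x_n)$, where the $f_i: \RR \to \RR$ are arbitrary.
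\end{define}

Both spaces are preserved by the substitutions $P$ and $T$ of Subsection~\ref{axioms}. Our main result, Theorem~\ref{main}, states that on either space $\zSS$ is the only attribution method satisfying \DUM, \ADD, \ANON, and \ASI, and that it also satisfies \DUMP and \CON. This contains the main theorem of~\cite{SunSun} in both of its forms (Corollaries~3.4 and~4.3 there), and it shows that \CON may be removed from the hypotheses.

Theorem~\ref{positive} settles what happens if \ASI is weakened to \PAI. The same proof determines the attributions whenever no two variables move in opposite directions. At every other pair $r, s$ uniqueness fails, even with \DUMP and \CON. Thus the theorem of~\cite{SunSun} would be false for $n \geq 2$ if the restriction $c, d > 0$ were taken literally.

Finally, Theorems~\ref{agree} and~\ref{converse} show that $\zAS$ and $\zSS$ agree at all $r, s$ on a $C^1$ function $f$ if and only if $f \in \MultSep$. These are Theorems~4.1 and~4.4 of~\cite{SunSun}, where the latter is proved using Stokes' theorem and derivatives of order three. None of our proofs relies on a result from~\cite{SunSun} or from the literature on games and cost sharing.

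\subsection{Relation to earlier work}

\subsubsection{The original proof}

Sun and Sundararajan first classify all methods on $\Mult$ which satisfy \ADD, \DUMP, and \CON, showing that at each $r, s$ they are convex combinations of the $z^\pi$ \cite[Theorem~3.2]{SunSun}. This involves building a basis of monotone functions, solving Cauchy's functional equation to obtain linearity, comparing the dimensions of two affine spaces, evaluating a determinant by induction, and matching two systems of inequalities. The two invariance axioms are applied afterwards. We apply them first, and all of these steps become unnecessary. The classification has independent interest, and we neither use nor reprove it.

\subsubsection{Sources of our argument}

The plan of our proof is due to Shapley~\cite{Shapley}, who decomposed a game into multiples of unanimity games and determined the value of each by symmetry. Under Owen's multilinear extension~\cite{Owen} these games become monomials, and Owen showed that integration along the diagonal recovers the Shapley value. Sharing each interaction term equally was proposed as a principle in energy economics by J.~W.~Sun~\cite{JWSun}. Lundstrom and Razaviyayn~\cite[Section~7]{LR} describe both of our methods through their values on monomials centered at $r$, and our proof of Theorem~\ref{agree} is that calculation.

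The closest argument we know is the second step in Christiansen's proof of~\cite[Theorem~4.6]{Chr}, which characterizes a pointwise Shapley decomposition of Borel functions by nine axioms. There, too, symmetry and rescaling force an equal split of a product. That step uses an axiom of homogeneity in $f$, and it reaches the case of a variable which does not move by a limit, using an axiom of continuity in the argument. Neither is among our hypotheses. We avoid homogeneity by keeping each coefficient attached to its monomial, as Shapley did. We avoid the limit by observing that a variable which stays at $0$ can be rescaled without moving either endpoint, so that a monomial containing it has the same attributions as twice that monomial.

\subsubsection{Axiomatics for cost sharing}

In cost sharing, the Shapley-Shubik method was characterized by Friedman and Moulin~\cite{FM} using monotonicity in demand, and by Sprumont~\cite{Spr} using invariance under non-linear changes of scale. Those results impose their axioms on general non-decreasing cost functions, whereas here a method need only be defined on $\Mult$.

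\subsection{Notations}

We let $e_1, \ldots, e_n$ be the standard basis of $\RR^n$ and put $x_I = \prod_{i \in I} x_i$ for a set of indices $I$. The inequality $r \leq s$ is meant coordinatewise.

\section{Characterization of the attribution method for multilinear functions}

\subsection{Methods given by orderings}

We begin with the routine check that the axioms can be met.

\begin{lemma} \label{exist}
Each $z^\pi$ is an attribution method satisfying \DUMP, \ADD, \CON, and \ASI. The method $\zSS$ satisfies these axioms and \ANON.
\end{lemma}
\begin{proof}
The sum of the $z_i^\pi$ telescopes to $f(s) - f(r)$. Each $z^\pi_i$ is the increment of $f$ along an edge of $[r, s]$ on which $x_i$ goes from $r_i$ to $s_i$, which gives \DUMP, \ADD, and \CON. Replacing $(r, s, f)$ by $(Tr, Ts, f \circ T^{-1})$ leaves every number $f(u^J)$ unchanged, which gives \ASI. All of these properties pass to the average $\zSS$, which satisfies \ANON because relabeling the variables permutes the orderings.
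\end{proof}

\subsection{Main result}

\begin{theorem} \label{main}
On each of $\Mult$ and $\MultSep$, there is exactly one attribution method satisfying \DUM, \ADD, \ANON, and \ASI (for all $c \neq 0$). It is $\zSS$, and it also satisfies \DUMP and \CON.
\end{theorem}
\begin{proof}
By Lemma~\ref{exist}, we need only show that the four axioms determine $z(r, s, f)$. Applying \ASI in each variable, we may assume that $r = 0$ and $s \in \{0, 1\}^n$. By \ADD, we may then assume that $f$ is either a function of one variable (possibly constant) or a monomial $a x_I$ with $a \in \RR$ and $I \neq \emptyset$. For a function of one variable, \DUM and completeness assign the whole change to that variable. For $f = a x_I$ there are two cases.

\smallskip
\noindent \textit{Case 1: $s_j \neq 0$ for all $j \in I$.} Exchanging two coordinates in $I$ fixes $0$, $s$, and $f$, so by \ANON the variables in $I$ receive equal attributions. The others receive $0$ by \DUM. By completeness, each variable in $I$ receives $f(s)/|I|$.

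\smallskip
\noindent \textit{Case 2: $s_j = 0$ for some $j \in I$.} The map $T$ which halves $x_j$ fixes $0$ and $s$, and $f \circ T^{-1} = f + f$. By \ASI and \ADD,
\[
z(0, s, f) = z(0, s, f + f) = 2\, z(0, s, f),
\]
so $z(0, s, f) = 0$.
\end{proof}

The proof also gives the general form of the rule in Example~\ref{ex:revenue}.

\begin{cor} \label{formula}
Let $m(x) = a \prod_{j \in I} (x_j - r_j)$ with $I \neq \emptyset$. Then $\zSS_i(r, s, m)$ equals $m(s)/|I|$ for $i \in I$ and $0$ for $i \notin I$.
\end{cor}
\begin{proof}
The normalization in the proof of Theorem~\ref{main} turns $m$ into a multiple of $x_I$ with the same final value. In Case~1 this value is split equally over $I$, and in Case~2 both it and the attributions vanish.
\end{proof}

\subsection{Methods that satisfy only \PAI}

We now turn to the axiom as it is printed in~\cite{SunSun}.

\begin{theorem} \label{positive}
Consider attribution methods on $\Mult$, or on $\MultSep$, which satisfy \DUM, \ADD, \ANON, and \PAI.
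\begin{itemize}
\item[(a)] Every such method agrees with $\zSS$ at all pairs with $r \leq s$ or $s \leq r$.
\item[(b)] There is such a method which also satisfies \DUMP and \CON and which, at each remaining pair $r, s$, differs from $\zSS$ on some multilinear function.
\end{itemize}
\end{theorem}
\begin{proof}
(a) The maps $T$ for which (\ref{eq:asi}) holds for all $r, s, f$ are closed under composition and inversion. They include $x_j \mapsto x_j + d$ for $d > 0$, hence all translations, and therefore $x_j \mapsto c x_j + d$ for all $c > 0$ and $d \in \RR$. We may thus arrange that $r = 0$ and that $s$ lies in $\{0, 1\}^n$ or in $\{0, -1\}^n$. In either event the non-zero coordinates of $s$ are equal, and halving is an increasing map, so the rest of the proof of Theorem~\ref{main} applies unchanged.

(b) Let $U = \{k : r_k < s_k\}$, and let $\hat z(r, s, f)$ be the average of $z^\pi(r, s, f)$ over the orderings which list the elements of $U$ first. Completeness, \DUMP, \ADD, and \CON each concern one pair $r, s$ at a time, so $\hat z$ inherits them from Lemma~\ref{exist}. The set $U$ is unaffected by increasing affine maps and is relabeled along with the variables, so $\hat z$ satisfies \PAI and \ANON.

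Now suppose that $r_i < s_i$ and $r_j > s_j$, and take $m(x) = (x_i - r_i)(x_j - r_j)$. In each ordering used by $\hat z$, the variable $x_i$ moves while $x_j = r_j$, so $\hat z_i(r, s, m) = 0$. On the other hand, $\zSS_i(r, s, m) = m(s)/2 \neq 0$ by Corollary~\ref{formula}.
\end{proof}

\begin{example}
For $f = x_1 x_2$, $r = (0, 1)$, and $s = (1, 0)$, we have $\hat z = (1, -1)$ and $\zSS = (\frac{1}{2}, -\frac{1}{2})$.
\end{example}

\section{The Aumann-Shapley-Shubik method}

The method of Theorem~\ref{main} is named the \emph{Aumann-Shapley-Shubik} method in~\cite{SunSun} because of the following fact.

\begin{theorem} \label{agree}
If $f \in \MultSep$ is $C^1$, then $\zAS(r, s, f) = \zSS(r, s, f)$ for all $r, s$.
\end{theorem}
\begin{proof}
Expanding its multilinear part about $r$, write $f$ as a sum of $C^1$ functions of one variable and functions $m$ as in Corollary~\ref{formula}. Both methods are additive, and both assign the whole change in a function of one variable to that variable. For $m$, both give $0$ to each $i \notin I$, while for $i \in I$ we have
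\[
\zAS_i(r, s, m) = m(s) \int_0^1 t^{|I| - 1}\, dt = \frac{m(s)}{|I|} = \zSS_i(r, s, m). \qedhere
\]
\end{proof}

\subsection{Can the two methods agree elsewhere?}

To prove the converse, we compare the methods on a thin rectangle. In the limit one of them averages $\partial_i f$ along the long side, and the other applies the trapezoid rule. It is a classical fact, proved again below, that this rule is exact on all intervals only for affine functions.

\begin{theorem} \label{converse}
If $f: \RR^n \to \RR$ is $C^1$ and $\zAS(r, s, f) = \zSS(r, s, f)$ for all $r \leq s$, then $f \in \MultSep$.
\end{theorem}
\begin{proof}
\textit{Step 1: $\partial_i f$ is affine in $x_j$ for $j \neq i$.}

Fix $p \in \RR^n$ and set $g(t) = \partial_i f(p + t e_j)$. For $a < b$ and $\varepsilon > 0$, take $r = p + a e_j$ and $s = p + b e_j + \varepsilon e_i$. Only $x_i$ and $x_j$ move, and $j$ precedes $i$ in half of the orderings. Dividing the equality $\zAS_i = \zSS_i$ by $\varepsilon$ therefore gives
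\[
\int_0^1 \partial_i f\big(r + t(s - r)\big)\, dt = \frac{f(r + \varepsilon e_i) - f(r)}{2 \varepsilon} + \frac{f(s) - f(s - \varepsilon e_i)}{2 \varepsilon}.
\]
Letting $\varepsilon \to 0$ and using the continuity of $\partial_i f$, we obtain
\begin{equation} \label{trapezoid}
\int_a^b g(t)\, dt = (b - a)\, \frac{g(a) + g(b)}{2}.
\end{equation}
For $a < t < b$, subtracting (\ref{trapezoid}) for $[a, t]$ and for $[t, b]$ from (\ref{trapezoid}) for $[a, b]$ yields
\[
(b - a)\, g(t) = (b - t)\, g(a) + (t - a)\, g(b).
\]
Hence $g$ is affine on every interval, and so on $\RR$.

\smallskip
\noindent \textit{Step 2: Removing the separable part.}

Set $h(x) = f(x) - \sum_k f(x_k e_k)$. Fix $j$ and write $x = y + x_j e_j$ with $y_j = 0$. Integrating along the segment from $x_j e_j$ to $x$, we find that
\[
h(x) = \sum_{i \neq j} y_i \int_0^1 \partial_i f(t y + x_j e_j)\, dt - \sum_{k \neq j} f(y_k e_k),
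\]
which is affine in $x_j$ by Step~1. Thus $h = (1 - x_j)\, h|_{x_j = 0} + x_j\, h|_{x_j = 1}$ for every $j$. Applying this identity for $j = 1, \ldots, n$ in turn shows that $h$ is multilinear, so $f \in \MultSep$.
\end{proof}

\begin{remark}
By Lemmas~\ref{exist} and~\ref{asaxioms}, both $\zSS$ and $\zAS$ satisfy all of our axioms on $C^1$ functions. Theorem~\ref{converse} therefore shows that for each $C^1$ function outside $\MultSep$, there is a pair $r, s$ at which the axioms, imposed on the space of $C^1$ functions, do not determine its attributions.
\end{remark}

\appendix

\section{The axioms for the Aumann-Shapley method}

The following standard check is used only in the remark after Theorem~\ref{converse}.

\begin{lemma} \label{asaxioms}
On $C^1$ functions, $\zAS$ is an attribution method satisfying every axiom of Subsection~\ref{axioms}.
\end{lemma}
\begin{proof}
The integrands defining $\zAS_1, \ldots, \zAS_n$ sum to the derivative of $f(r + t(s - r))$ in $t$, which gives completeness. They are additive in $f$ and are permuted along with the variables, which gives \ADD and \ANON. Under $x_j \mapsto c x_j + d$, the factor $s_j - r_j$ is multiplied by $c$ and the $j^\text{th}$ partial derivative at corresponding points is divided by $c$, while the other factors are unchanged. This gives \ASI. Finally, if $r_i = s_i$, then $\zAS_i = 0$. If $r_i \neq s_i$ and $f$ is constant (resp.\ non-decreasing) in $x_i$ on $[r, s]$, then $\partial_i f$ is zero (resp.\ non-negative) on $[r, s]$. This gives \DUMP and \CON.
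\end{proof}

\end{document}
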